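\documentclass[11pt,aps,pra,notitlepage,nofootinbib,tightenlines]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{noitemsep}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\MI}{I(A:B)_\rho}
\newcommand{\PI}[1]{I_{#1}^{\downarrow\downarrow}(A:B)_\rho}
\newcommand{\SI}[1]{\widetilde{I}_{#1}^{\downarrow\downarrow}(A:B)_\rho}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\tR}{\widetilde{R}_{2/3}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Universal quantum correlation detection: Optimal direct exponent and the cost of an unknown null state}
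\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A known finite-dimensional bipartite state can be distinguished from all i.i.d.\ product states with a direct exponent that is given, above a critical rate, by the doubly minimized Petz R\'enyi mutual information. Classically, one test attains the optimal exponent for all distributions at once. We prove that this has no quantum counterpart. Every sequence of tests falls short of the Petz exponent on almost every state for which the rate lies between the critical rate and the mutual information. This persists if the test on $n$ copies may consult $cn$ trusted copies of the state. For generic states and the same rates, the smallest worst-case loss over local bases is then of order $1/c$. We also determine what is possible without trusted copies. A single test achieves, for every state, an exponent given by the sandwiched divergence from product states, and no sequence of tests has a larger exponent on average over local bases. The latter holds at all rates for states of full rank, and at all but countably many rates in general. The cutoff rates of this test are the doubly minimized sandwiched R\'enyi mutual informations of all orders $\alpha\in(0,1)$. The same test attains the known strong converse, moderate deviation, and second-order asymptotics.
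\end{abstract}

\maketitle

\section{Introduction}

A test for correlations is most useful if it can be fixed before one knows which correlations to expect. This paper asks whether the optimal error exponents of i.i.d.\ correlation detection survive that requirement. The task is to decide whether $n$ copies of a bipartite system are in a correlated state (the null hypothesis) or in an unknown product state (the alternative hypothesis). The type-II error must stay below $e^{-nR}$, and the direct exponent is the rate at which the type-I error decays. We call a test \emph{universal} if it does not depend on the null hypothesis.

\paragraph*{Classical setting.}
For a known probability mass function $P_{XY}$ and rates above a critical value, the direct exponent is determined by the doubly minimized R\'enyi mutual information~\cite{TH18}. Knowledge of $P_{XY}$ is not needed to attain it. In the spirit of Hoeffding's test~\cite{Hoe65}, it is optimal to compare the mutual information of the empirical distribution with a threshold~\cite{LP18}.

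\paragraph*{Quantum setting.}
Burri~\cite{Bur} determined the direct exponent for a known quantum state $\rho_{AB}$. For $R$ above a critical rate $R_{1/2}$, it equals
\begin{equation}\label{eq:E}
E(\rho,R)\coloneqq\sup_{s\in(\frac12,1)}\frac{1-s}{s}\big(\PI{s}-R\big),
\end{equation}
where $I_s^{\downarrow\downarrow}$ is the doubly minimized Petz R\'enyi mutual information (PRMI). She also obtained the strong converse exponent, in terms of the doubly minimized sandwiched R\'enyi mutual information (SRMI) $\widetilde{I}_s^{\downarrow\downarrow}$ with $s>1$, as well as the moderate deviation and second-order asymptotics. All tests in~\cite{Bur} are constructed from $\rho_{AB}$.

We determine which of these results can be strengthened to universal ones: all of them except the direct exponent. For universal tests, \eqref{eq:E} has to be replaced by
\begin{equation}\label{eq:tE}
\tE(\rho,R)\coloneqq\min_{\sigma_A,\tau_B}\ \sup_{s\in(0,1)}\frac{1-s}{s}\big(\widetilde{D}_s(\rho_{AB}\|\sigma_A\otimes\tau_B)-R\big),
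\end{equation}
where $\widetilde{D}_s$ is the sandwiched divergence. More precisely, we prove the following.
\begin{enumerate}[label=(\roman*)]
\item One explicit test achieves $\tE(\rho,R)$ for every state. No test achieves more on average over local unitary rotations of $\rho$, provided that $\tE(\rho,\cdot)$ is continuous at $R$. This proviso always holds if $\rho$ has full rank (Theorem~\ref{thm:universal}).
\item Among the states with $R_{1/2}<R<\MI$, any given sequence of tests attains $E(\rho,R)$ only on a set of measure zero. This remains true if the tests are supplied with $O(n)$ reference copies of $\rho$ (Theorem~\ref{thm:null}).
\item For a generic state and $R_{1/2}<R<\MI$, the loss with $cn$ reference copies is $\Theta(1/c)$ (Theorem~\ref{thm:reference}).
\item The test in (i) attains the strong converse exponent, the moderate deviation asymptotics, and the second-order asymptotics of~\cite{Bur}, under the assumptions made there (Theorem~\ref{thm:other}).
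\end{enumerate}
Table~\ref{tab} collects the statements about the direct exponent.

\begin{table}
\begin{tabular}{p{0.40\textwidth}p{0.27\textwidth}p{0.29\textwidth}}\toprule
\textbf{Available to the test}&\textbf{Direct exponent}&\textbf{Source}\\\midrule
Description of $\rho_{AB}$&$E(\rho,R)$&\cite[Theorem~1]{Bur}\\
$m_n$ reference copies, $m_n/n\to\infty$&$E(\rho,R)$&Theorem~\ref{thm:reference}\\
$cn$ reference copies, $c\in\mathbb{N}_{>0}$&$E(\rho,R)-\Theta(1/c)$&Theorem~\ref{thm:reference}\\
$o(n)$ reference copies, or none&$\tE(\rho,R)<E(\rho,R)$&Theorems~\ref{thm:universal},~\ref{thm:reference}, Corollary~\ref{cor:noimprove}\\\bottomrule
\end{tabular}
\caption{Direct exponent of i.i.d.\ correlation detection for a generic state $\rho_{AB}$ (see Section~\ref{ssec:petz}) and $R_{1/2}<R<\MI$. The last three rows give the largest exponent that one sequence of tests can guarantee for all local unitary rotations of $\rho_{AB}$. In the classical setting, the four rows coincide.}\label{tab}
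\end{table}

\paragraph*{Related work.}
The ingredients of our test are known. It measures three Young diagrams jointly, as in~\cite{KW01,CM06}, and it replaces unknown states by universal ones, as Hayashi did for hypothesis testing and channel coding~\cite{Hay02,Hay09}. Watanabe, Matsuura, and Takagi~\cite{WMT26} recently constructed correlation detectors that use only one marginal of the state. They note that the exponent they derive is not optimal, and leave open whether their detectors reach the optimal one. Remark~\ref{rem:marginals} shows that knowledge of the marginals does not suffice for this in general.

The closest precursor of Theorem~\ref{thm:universal} is due to Hayashi and Fang~\cite{HF26}, see also~\cite{HMH09,LCRTK24}. They test a single known state against the phase rotations of a second state, and find that the worst-case exponent is governed by the sandwiched divergence with its arguments reversed. A converse for universal tests involving a single known state is deduced from this in~\cite{FVK26}. Thus it is known that unknown phases lead from the Petz to the sandwiched divergence. Theorem~\ref{thm:universal} adds the exact exponent against the non-convex set of all product states, and a converse that bounds the \emph{mean} of the exponent instead of its worst case.

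A worst-case converse only says that a test is suboptimal somewhere. The same is true of the examples in~\cite{MSW22}, where composite exponents are smaller than the pairwise ones. Theorem~\ref{thm:null} says that every test is suboptimal almost everywhere, and Theorem~\ref{thm:reference} quantifies the effect of training data in the sense of Gutman~\cite{Gut89}. We are not aware of earlier results of either kind for quantum direct exponents. Their proofs borrow an idea from Beigi, Rubboli, and Tomamichel~\cite{BRT25}, who detect non-additivity of minimized divergences through a positive integral representation of the derivative on several copies.

Finally, the \emph{regularized} doubly minimized SRMI of order in $(\frac12,1)$ occurs in quantum information decoupling~\cite{LY24}, and the regularization can be dropped for orders of at least $\frac23$~\cite{BurProp}. Corollary~\ref{cor:cutoff} interprets the single-letter quantity for every order in $(0,1)$.

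\paragraph*{Outline.}
Section~\ref{sec:prelim} fixes the notation and states the known results that we use. Section~\ref{sec:main} treats the universal direct exponent (\ref{ssec:universal}), the obstruction to the Petz exponent (\ref{ssec:petz}), and the remaining regimes (\ref{ssec:other}). The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural, and $0\in\mathbb{N}$. The Hilbert spaces $A$ and $B$ have finite dimensions $d_A,d_B\geq2$, and $d\coloneqq d_Ad_B$. We write $\cS(AB)$ for the set of states and $\cP$ for the subset of product states $\sigma_A\otimes\tau_B$. ``Almost every state'' refers to the Lebesgue measure on the self-adjoint operators of unit trace. The group of local unitaries $U_A\otimes U_B$ is $\cU$, its Haar probability measure is $\dd U$, and $\rho^U\coloneqq U\rho U^\dagger$.

Powers and logarithms of positive semidefinite operators are taken on the support. For self-adjoint $X$ and $a\in\mathbb{R}$, the symbols $\{X\geq a\}$ and $\{X<a\}$ denote spectral projections. The Schatten (quasi-)norms $\|\cdot\|_p$ satisfy H\"older's inequality for all positive exponents.

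\subsection{Permutation invariance}

Let $g_n\coloneqq\binom{n+d^2-1}{n}$, so that $\log g_n=O(\log n)$. Let $S$ be one of $A$, $B$, $AB$. By Schur--Weyl duality, $S^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes K_\lambda$, where $V_\lambda$ and $K_\lambda$ are irreducible representations of the unitary group and the symmetric group, respectively. We denote their dimensions by $v_\lambda$ and $k_\lambda$, and the projection onto $V_\lambda\otimes K_\lambda$ by $P_\lambda$. The permutation invariant operators are those of the form $\bigoplus_\lambda X_\lambda\otimes1$, and $\sum_\lambda v_\lambda\leq\sum_\lambda v_\lambda^2\leq g_n$. Hence the operator
\begin{equation}
W_S\coloneqq\sum\nolimits_\lambda P_\lambda/k_\lambda
\end{equation}
commutes with every permutation invariant operator, and
\begin{equation}\label{eq:W}
\tr[W_S]\leq g_n,\qquad X\leq\tr[X]\,W_S\quad\text{for all permutation invariant }X\geq0.
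\end{equation}
We also use the postselection bound~\cite{CKR09,HT16}: there is a probability measure $\dd\sigma$ on the states of $S$ such that every permutation invariant state on $S^{\otimes n}$ is at most $g_n\int\sigma^{\otimes n}\dd\sigma$.

\subsection{Divergences and R\'enyi mutual information}

For states $\rho,\chi$ and $s\in(0,1)\cup(1,\infty)$, the Petz and sandwiched divergences are
\begin{equation}
D_s(\rho\|\chi)\coloneqq\frac{\log\tr[\rho^s\chi^{1-s}]}{s-1},\qquad
\widetilde{D}_s(\rho\|\chi)\coloneqq\frac{\log\tr[(\chi^{\frac{1-s}{2s}}\rho\chi^{\frac{1-s}{2s}})^s]}{s-1}.
\end{equation}
For $s>1$, both are set to $\infty$ unless the support of $\chi$ contains that of $\rho$. Both are non-negative and increasing in $s$, and both tend to the relative entropy $D(\rho\|\chi)$ as $s\to1$. The order $s=\infty$ is defined as a limit. We put
\begin{equation}
\PI{s}\coloneqq\min_{\chi\in\cP}D_s(\rho\|\chi),\qquad\SI{s}\coloneqq\min_{\chi\in\cP}\widetilde{D}_s(\rho\|\chi).
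\end{equation}
The mutual information $\MI$ and its variance $V(A:B)_\rho$ are the mean and the variance of $\log\rho_{AB}-\log(\rho_A\otimes\rho_B)$ in the state $\rho_{AB}$. The Hoeffding divergence is
\begin{equation}
\mathsf{H}_R(\rho\|\chi)\coloneqq\sup_{s\in(0,1)}\frac{1-s}{s}\big(D_s(\rho\|\chi)-R\big).
\end{equation}
For $\rho,\chi>0$, it is finite and convex, hence continuous, in $R\in(0,\infty)$.

\subsection{Binary quantum state discrimination}\label{ssec:testing}

A test is an operator $0\leq T\leq1$, whose outcome stands for the decision in favor of the null hypothesis. As in~\cite{Bur}, $\hat\alpha_{n,\rho}(\mu)$ is the minimum of $\tr[\rho^{\otimes n}(1-T)]$ over the tests with
\begin{equation}\label{eq:symconstraint}
\tr[(\sigma_{A^n}\otimes\tau_{B^n})T]\leq\mu\quad\text{for all permutation invariant states }\sigma_{A^n},\tau_{B^n}.
\end{equation}
If the constraint is imposed for i.i.d.\ product states only, the minimum is called $\hat\alpha^{\mathrm{iid}}_{n,\rho}(\mu)$. We rely on three known results.
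\begin{enumerate}[label=(K\arabic*)]
\item\label{K1} \emph{Direct exponent}~\cite[Theorem~1]{Bur}. Let $R_{1/2}\coloneqq\PI{1/2}-\frac14\frac{\partial}{\partial s^+}\PI{s}|_{s=1/2}$, which lies in $[0,\PI{1/2}]$. For $R>R_{1/2}$, both $-\frac1n\log\hat\alpha_{n,\rho}(e^{-nR})$ and $-\frac1n\log\hat\alpha^{\mathrm{iid}}_{n,\rho}(e^{-nR})$ converge to $E(\rho,R)$. If also $R<\MI$, the proof of optimality in~\cite{Bur} gives $\hat s\in(\frac12,1)$ and a minimizer $\hat\chi$ of $D_{\hat s}(\rho\|\cdot)$ on $\cP$ with $E(\rho,R)=\mathsf{H}_R(\rho\|\hat\chi)>0$.
\item\label{K2} \emph{Converse Hoeffding bound}~\cite{Nag06,ANSV08}. Let $\xi,\zeta>0$ be states and $r>0$. If tests $T_n$ satisfy $\tr[\zeta^{\otimes n}T_n]\leq e^{-nr}$ for large $n$, then $\limsup_n-\frac1n\log\tr[\xi^{\otimes n}(1-T_n)]\leq\mathsf{H}_r(\xi\|\zeta)$.
\item\label{K3} \emph{Strong converse}~\cite{ON00}. If $r>D(\xi\|\zeta)$, then the maximum of $\tr[\xi^{\otimes n}T]$ over the tests with $\tr[\zeta^{\otimes n}T]\leq e^{-nr}$ tends to $0$.
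\end{enumerate}

We will evaluate one sequence of tests on many null states. The tests may also act on $m_n$ \emph{reference copies}, which are in the null state under either hypothesis. A \emph{detector of rate $R>0$ with $m_n$ reference copies} is a sequence $T=(T_n)_{n\geq1}$ of tests on $(AB)^{\otimes(n+m_n)}$ such that
\begin{equation}\label{eq:detector}
\tr[(\chi^{\otimes n}\otimes\eta^{\otimes m_n})T_n]\leq e^{-nR}\qquad\forall\eta\in\cS(AB)
\end{equation}
for all $\chi\in\cP$. Its type-I error and its direct exponent at $\rho$ are
\begin{equation}
\alpha_n(T|\rho)\coloneqq\tr[\rho^{\otimes(n+m_n)}(1-T_n)],\qquad E_T(\rho)\coloneqq\liminf_{n\to\infty}-\frac1n\log\alpha_n(T|\rho).
\end{equation}
Inserting $\rho^{\otimes m_n}$ into $T_n$ gives a test that is feasible for $\hat\alpha^{\mathrm{iid}}_{n,\rho}(e^{-nR})$. So $E_T(\rho)\leq E(\rho,R)$ whenever $R>R_{1/2}$.

\begin{lem}[Lipschitz continuity]\label{lem:lip}
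Let $m_n\leq cn$, and let the tests $T_n$ satisfy~\eqref{eq:detector} for at least one state $\chi>0$. For each $\ell>0$, the functions $-\frac1n\log\alpha_n(T|\cdot)$ and $E_T$ are finite and $\frac{1+c}{\ell}$-Lipschitz with respect to $\|\cdot\|_\infty$ on the states $\rho\geq\ell1$.
\end{lem}
\begin{proof}
If $\rho\geq\ell1$, then $\rho'\leq e^{\|\rho-\rho'\|_\infty/\ell}\rho$ for every state $\rho'$. Therefore $\alpha_n(T|\rho')\leq e^{(1+c)n\|\rho-\rho'\|_\infty/\ell}\alpha_n(T|\rho)$. Finiteness follows by taking $\rho'=\chi$, since $\alpha_n(T|\chi)\geq1-e^{-nR}$.
\end{proof}

\section{Main results}\label{sec:main}

\paragraph*{The empirical mutual information test.}
The operator $W_A\otimes W_B$ is permutation invariant, so it commutes with $W_{AB}$. For $\mu>0$ we define
\begin{equation}\label{eq:test}
L_n\coloneqq W_{AB}(W_A\otimes W_B)^{-1},\qquad T_n^\star(\mu)\coloneqq\min\{1,\mu L_n/g_n\},
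\end{equation}
where the minimum is applied to the eigenvalues. We set $\alpha^\star_{n,\rho}(\mu)\coloneqq\tr[\rho^{\otimes n}(1-T_n^\star(\mu))]$. Up to $O(\frac{\log n}{n})$, the number $\frac1n\log k_\lambda$ is the entropy of the normalized Young diagram $\lambda$. Thus $\frac1n\log L_n$ is a quantum version of the empirical mutual information.

By~\eqref{eq:W}, permutation invariant states satisfy
\begin{equation}
\tr[(\sigma_{A^n}\otimes\tau_{B^n})T_n^\star(\mu)]\leq\frac{\mu}{g_n}\tr[(W_A\otimes W_B)L_n]\leq\mu .
\end{equation}
So $T_n^\star(\mu)$ obeys~\eqref{eq:symconstraint}, and $(T_n^\star(e^{-nR}))_n$ is a detector of rate $R$ without reference copies. The test commutes with $U^{\otimes n}$ for $U\in\cU$, so its type-I error is the same for all $\rho^U$.

\subsection{Universal direct exponent from the doubly minimized SRMI}\label{ssec:universal}

\paragraph*{Problem formulation.}
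We want to find the direct exponent of~\eqref{eq:test} and to decide whether another detector can do better. A detector can always be tailored to one state, so a comparison has to involve a family of states. We use the states $\rho^U$, which differ from $\rho$ only in the choice of local bases.

\begin{thm}[Universal direct exponent]\label{thm:universal}
Let $\rho\in\cS(AB)$ and $R>0$.
\begin{enumerate}[label=(\alph*)]
\item For all $n\geq1$,
\begin{equation}\label{eq:ach}
\alpha^\star_{n,\rho}(e^{-nR})\leq g_n^2\exp\Big(-n\tE\big(\rho,R+\tfrac5n\log g_n\big)\Big).
\end{equation}
\item Every detector $T$ of rate $R$ without reference copies satisfies
\begin{equation}\label{eq:conv}
\limsup_{n\to\infty}\int_{\cU}-\frac1n\log\alpha_n(T|\rho^U)\,\dd U\leq\lim_{R'\to R^-}\tE(\rho,R').
\end{equation}
\item If $\tE(\rho,\cdot)$ is continuous at $R$, then $\lim_{n\to\infty}-\frac1n\log\alpha^\star_{n,\rho}(e^{-nR})=\tE(\rho,R)$. Continuity holds at all but countably many $R$, at every $R$ if $\rho>0$, and at every $R$ larger than
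\begin{equation}
\tR\coloneqq\SI{2/3}-\frac29\frac{\partial}{\partial s^+}\SI{s}\big|_{s=2/3}.
\end{equation}
For $R>\tR$,
\begin{equation}\label{eq:twothirds}
\tE(\rho,R)=\sup_{s\in(\frac23,1)}\frac{1-s}{s}\big(\SI{s}-R\big).
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
See Appendices~\ref{app:lemma} and~\ref{app:universal}.
\end{proof}

For achievability, we attach a family of i.i.d.\ product states to each pair of local Young diagrams and choose the R\'enyi order separately for each state. No additivity of the SRMI is needed. For optimality, we use that the logarithm of the type-I error is subharmonic along holomorphic families of purifications. Its mean over $\cU$ is then convex along a path from $\rho$ to a state that the detector must reject.

\begin{cor}[No uniform improvement]\label{cor:noimprove}
Let $\rho>0$, and let $T$ be a detector of rate $R$ with $o(n)$ reference copies. Then $\int_\cU E_T(\rho^U)\,\dd U\leq\tE(\rho,R)$. If $E_T(\rho)>\tE(\rho,R)$, then $E_T(\rho^U)<\tE(\rho,R)$ for some $U\in\cU$.
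\end{cor}

The next corollary identifies the forward cutoff rates~\cite{Csi95} of the test. It includes the orders below $\frac12$, where the sandwiched divergence violates data processing.

\begin{cor}[Forward $\beta$-cutoff rate]\label{cor:cutoff}
For every $\rho\in\cS(AB)$ and $\beta\in(-\infty,0)$,
\begin{equation}
\sup\Big\{R_0:\liminf_{n\to\infty}-\frac1n\log\alpha^\star_{n,\rho}(e^{-nR})\geq\beta(R-R_0)\ \ \forall R>0\Big\}=\SI{\frac{1}{1-\beta}}.
\end{equation}
\end{cor}
\begin{proof}[Proof of Corollaries~\ref{cor:noimprove} and~\ref{cor:cutoff}]
See Appendix~\ref{app:cors}.
\end{proof}

\begin{rem}[Classical states]
Suppose that $\rho$ is diagonal in a product of two local bases. Data processing under local dephasing gives $\SI{s}=\PI{s}$ for $s\in(\frac12,1)$, so $\tE(\rho,R)\geq E(\rho,R)$. For such states, the test attains the exponent in~\ref{K1} without knowing the bases.
\end{rem}

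\subsection{Obstruction to the Petz exponent and reference copies}\label{ssec:petz}

\paragraph*{Problem formulation.}
Theorem~\ref{thm:universal} still allows a detector to be optimal on a large set of states at the expense of the others. We ask how large this set can be, and how many reference copies are needed to be optimal everywhere.

We call $\rho\in\cS(AB)$ \emph{generic} if $\rho>0$ and the following two conditions hold.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} Every self-adjoint operator $K_A\otimes1+1\otimes K_B$ that commutes with $\rho$ is a multiple of $1$.
\item\label{G2} There is no $s\in(\frac12,1)$ for which $\tr_B[\rho^s]$ is a multiple of $1$.
\end{enumerate}
Almost every state is generic (Lemma~\ref{lem:generic}). The two conditions are used only to ensure that $\rho$ does not commute with the state $\hat\chi$ in~\ref{K1}.

\begin{thm}[The Petz exponent is attained almost nowhere]\label{thm:null}
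Let $T$ be a detector of rate $R$ with $O(n)$ reference copies. Then
\begin{equation}
E_T(\rho)<E(\rho,R)
\end{equation}
for almost every $\rho\in\cS(AB)$ that satisfies $R_{1/2}<R<\MI$.
\end{thm}
\begin{proof}
See Appendices~\ref{app:lemmas2} and~\ref{app:null}.
\end{proof}

The states in question form a set of positive measure whenever $0<R<2\log\min\{d_A,d_B\}$. Indeed, they include the open set where $\PI{1/2}<R<\MI$, and this set contains suitable pure states with unequal Schmidt coefficients (see Appendix~\ref{app:pure}).

\begin{thm}[Reference copies]\label{thm:reference}
Let $R>0$. For each sequence $m_n\geq1$ there is a detector $T^{(m)}$ of rate $R$ with $m_n$ reference copies such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item Let $\rho>0$ and $R>R_{1/2}$. If $m_n/n\to\infty$, then $E_{T^{(m)}}(\rho)=E(\rho,R)$. Moreover, there is $C=C(\rho,R)<\infty$ such that for $m_n=cn$ with $c\in\mathbb{N}_{>0}$,
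\begin{equation}
\min_{U\in\cU}E_{T^{(m)}}(\rho^U)\geq E(\rho,R)-\frac{C}{c}.
\end{equation}
\item Let $\rho$ be generic and $R_{1/2}<R<\MI$. There is $C'=C'(\rho,R)>0$ such that for all $c\in\mathbb{N}$, every detector $T$ of rate $R$ with $cn$ reference copies satisfies
\begin{equation}
\min_{U\in\cU}E_T(\rho^U)\leq E(\rho,R)-\frac{C'}{1+c}.
\end{equation}
In particular, $\tE(\rho,R)<E(\rho,R)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendices~\ref{app:lemmas2} and~\ref{app:reference}.
\end{proof}

The detector in (a) estimates the state from the reference copies and applies the optimal test for the estimate. Part (b) and Theorem~\ref{thm:null} both come from Lemma~\ref{lem:core}, which holds for arbitrary joint measurements on all copies. The lemma shows that $E_T$ cannot be differentiable at a generic state where it reaches the Petz exponent. A Lipschitz function, however, is differentiable almost everywhere. We do not determine the optimal constant in front of $1/c$.

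\begin{rem}[Known marginals]\label{rem:marginals}
Lemma~\ref{lem:core} uses the type-II constraint for a single state $\chi$, and it involves only the null states $\rho_u=\chi^{iu}\rho\chi^{-iu}$. Let $\rho>0$ not commute with $\chi\coloneqq\rho_A\otimes\rho_B$, and let $0<R<\MI$. All $\rho_u$ have the same marginals and the same optimal exponent $\mathsf{H}_R(\rho\|\chi)$ against $\chi$. By the lemma, tests that depend only on the marginals miss this exponent for some $\rho_u$. The same reasoning applies to the problem with one known marginal~\cite{HT16,WMT26}, whenever its exponent equals $\mathsf{H}_R(\rho\|\chi)>0$ for a state $\chi=\rho_A\otimes\tau_B>0$ that does not commute with $\rho$.
\end{rem}

\subsection{Strong converse exponent, moderate deviations, and second-order asymptotics}\label{ssec:other}

\paragraph*{Problem formulation.}
It remains to examine the other regimes treated in~\cite{Bur}. We do so by comparing~\eqref{eq:test} with the best state-dependent test at finite $n$.

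\begin{thm}[Regimes without loss]\label{thm:other}
Let $\rho\in\cS(AB)$, $n\geq1$, $\mu,\eps>0$, and $\mu'\coloneqq\eps\mu/g_n^3$. Then $\hat\alpha_{n,\rho}(\mu)\leq\alpha^\star_{n,\rho}(\mu)$, and
\begin{align}
1-\hat\alpha_{n,\rho}(\mu)&\leq2g_n^3\big(1-\alpha^\star_{n,\rho}(\mu)\big),\label{eq:cmp1}\\
\alpha^\star_{n,\rho}(\mu)^{1/2}&\leq\hat\alpha_{n,\rho}(\mu')^{1/2}+\eps^{1/2},\label{eq:cmp2}\\
\big(1-\hat\alpha_{n,\rho}(\mu')\big)^{1/2}&\leq\big(1-\alpha^\star_{n,\rho}(\mu)\big)^{1/2}+\eps^{1/2}.\label{eq:cmp3}
\end{align}
Consequently, the following limits, proved for $\hat\alpha_{n,\rho}$ in~\cite[Theorems~2--5]{Bur}, also hold for $\alpha^\star_{n,\rho}$. Here $I\coloneqq\MI$ and $V\coloneqq V(A:B)_\rho$.
\begin{enumerate}[label=(\alph*)]
\item If $I\neq\SI{\infty}$ and $R\geq0$, then $-\frac1n\log(1-\alpha^\star_{n,\rho}(e^{-nR}))\to\sup_{s>1}\frac{s-1}{s}(R-\SI{s})$.
\item If $V>0$, $0<a_n\to0$, and $\sqrt na_n\to\infty$, then $\alpha^\star_{n,\rho}(e^{-n(I-a_n)})$ and $1-\alpha^\star_{n,\rho}(e^{-n(I+a_n)})$ are both of the form $\exp(-\frac{na_n^2}{2V}(1+o(1)))$.
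\item If $V>0$ and $r\in\mathbb{R}$, then $\alpha^\star_{n,\rho}(e^{-nI-\sqrt nr})\to\Phi(r/\sqrt V)$, where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:other}.
\end{proof}

\begin{rem}[Largest possible loss]\label{rem:pure}
Suppose that a state-dependent test achieves a direct exponent $E<R$ at rate $R$. By~\eqref{eq:cmp2} with $\eps=g_n^3e^{-nE}$, the universal test achieves the exponent $E$ at rate $R-E$. This bound is tight. Let $\rho$ be an entangled pure state such that the largest eigenvalue $e^{-h}$ of $\rho_A$ is simple. We show in Appendix~\ref{app:pure} that $\tR=0$, $R_{1/2}=h$, and
\begin{equation}\label{eq:shift}
\tE\big(\rho,R-E(\rho,R)\big)=E(\rho,R)\qquad\forall R>h.
\end{equation}
For $0<R\leq h$, the state-dependent type-I error is zero, whereas $\tE(\rho,R)\leq h$.
\end{rem}

\appendix

\section{Proofs for Section~\ref{ssec:universal}}

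\subsection{Lemma for Theorem~\ref{thm:universal}}\label{app:lemma}

In this appendix, $\rho$ is fixed, $\gamma\in(0,\infty)$, and $s\coloneqq1/(1+\gamma)$, so that $\gamma=\frac{1-s}{s}$. For $\chi\in\cP$ let
\begin{equation}
Q\coloneqq\tr[(\chi^{\gamma/2}\rho\chi^{\gamma/2})^s],\qquad f_\chi(\gamma)\coloneqq-(1+\gamma)\log Q=\gamma\widetilde{D}_s(\rho\|\chi)\in[0,\infty].
\end{equation}
We also put $F(\gamma)\coloneqq\min_{\chi\in\cP}f_\chi(\gamma)=\gamma\SI{s}$ and $e_\chi(R)\coloneqq\sup_{\gamma>0}(f_\chi(\gamma)-\gamma R)$. Thus $\tE(\rho,R)=\min_{\chi\in\cP}e_\chi(R)$. If $\tr[\rho\chi]=0$, then $f_\chi=\infty$. Otherwise we define
\begin{equation}\label{eq:objects}
\varrho\coloneqq\chi^0\rho\chi^0,\qquad Z\coloneqq\varrho^{1/2}\chi^\gamma\varrho^{1/2},\qquad\xi\coloneqq(\chi^{\gamma/2}\rho\chi^{\gamma/2})^s/Q .
\end{equation}
The support of $Z$ is that of $\varrho$ for every $\gamma$. The singular value decomposition of $\chi^{\gamma/2}\varrho^{1/2}$ gives
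\begin{equation}\label{eq:svd}
\tr[Z^s]=Q,\qquad\chi^{\gamma/2}\varrho^{1/2}Z^{s-1}\varrho^{1/2}\chi^{\gamma/2}=Q\xi,\qquad\frac sQ\tr[Z^s\log Z]=\log Q+\tr[\xi\log\xi].
\end{equation}

\begin{lem}[Properties of the exponent]\label{lem:tE}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\tr[\rho\chi]>0$, then $f_\chi$ is smooth and concave, and $f_\chi'(\gamma)=D(\xi\|\chi)$.
\item The minimum in~\eqref{eq:tE} is attained. On $(0,\infty)$, the function $\tE(\rho,\cdot)$ is non-increasing and right-continuous, with values in $[0,\log d]$. It is continuous if $\rho>0$.
\item Equation~\eqref{eq:twothirds} holds for $R>\tR$.
\end{enumerate}
\end{lem}
\begin{proof}[Proof of (a)]
Smoothness holds because the support of $Z$ is constant. Since $\dd s/\dd\gamma=-s^2$, we obtain from~\eqref{eq:svd}
\begin{equation}
f_\chi'(\gamma)=-\log Q-\tr[\xi\log\chi]+\frac sQ\tr[Z^s\log Z]=D(\xi\|\chi).
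\end{equation}
Let $\gamma=(\gamma_0+\gamma_1)/2$ and $Y_j\coloneqq\chi^{\gamma_j/2}\varrho^{1/2}$. Then $Z=Y_0^\dagger Y_1$, and H\"older's inequality yields
\begin{equation}
e^{-f_\chi(\gamma)}=\|Y_0^\dagger Y_1\|_{\frac{1}{1+\gamma}}\leq\|Y_0\|_{\frac{2}{1+\gamma_0}}\|Y_1\|_{\frac{2}{1+\gamma_1}}=e^{-(f_\chi(\gamma_0)+f_\chi(\gamma_1))/2}.
\end{equation}
So $f_\chi$ is midpoint concave, and hence concave.
\end{proof}
\begin{proof}[Proof of (b)]
The function $(\chi,R)\mapsto e_\chi(R)$ is a supremum of continuous extended-valued functions, so it is lower semicontinuous. As $\cP$ is compact, the minimum is attained and is lower semicontinuous in $R$. It is also non-increasing, and therefore right-continuous. Letting $\gamma\to0$ shows that $e_\chi\geq0$. Some pure $\chi\in\cP$ has $\tr[\rho\chi]\geq1/d$, and then $f_\chi=-\log\tr[\rho\chi]\leq\log d$.

If $\rho\geq\ell1$ with $\ell>0$, then $Q\geq\ell^s\tr[\chi^{1-s}]\geq\ell^s$, so $f_\chi\leq-\log\ell$ for every $\chi$. Each $e_\chi$ is then finite and convex, hence continuous, on $(0,\infty)$. Their minimum is thus also upper semicontinuous.
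\end{proof}
\begin{proof}[Proof of (c)]
By (a), $F$ is concave and non-decreasing. By the chain rule, $\tR$ is its left derivative at $\frac12$. For $R\geq\MI$, both sides of~\eqref{eq:twothirds} vanish, as the choice $\chi=\rho_A\otimes\rho_B$ shows.

Let $\tR<R<\MI$. As $s\to1^-$, the lower semicontinuous functions $\widetilde{D}_s(\rho\|\cdot)$ increase to $D(\rho\|\cdot)$ on the compact set $\cP$. Hence $F(\gamma)/\gamma\to\MI$ as $\gamma\to0$. It follows that $F(\gamma)-\gamma R$ attains its maximum over $(0,\frac12]$ at some $\gamma_*\in(0,\frac12)$. Put $\Gamma\coloneqq[\gamma_*/2,\frac12]$.

For $\gamma\leq\frac12$, the map $(\sigma,\tau)\mapsto\sigma^\gamma\otimes\tau^\gamma$ is jointly operator concave~\cite{Lie73,And79}. Since $\tr[(\cdot)^s]$ is monotone and concave, $Q=\tr[(\rho^{1/2}(\sigma^\gamma\otimes\tau^\gamma)\rho^{1/2})^s]$ is concave in $(\sigma,\tau)$. Thus the real continuous function $-\exp(\gamma R-f_{\sigma\otimes\tau}(\gamma))$ is quasi-convex in $(\sigma,\tau)$ and quasi-concave in $\gamma\in\Gamma$. Sion's minimax theorem~\cite{Sio58} gives $\chi_*\in\cP$ with
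\begin{equation}
\max_{\gamma\in\Gamma}\big(f_{\chi_*}(\gamma)-\gamma R\big)=F(\gamma_*)-\gamma_*R\leq f_{\chi_*}(\gamma_*)-\gamma_*R.
\end{equation}
So $\gamma_*$ is a local, and hence global, maximizer of the concave function $f_{\chi_*}(\gamma)-\gamma R$. Therefore $\tE(\rho,R)\leq e_{\chi_*}(R)=F(\gamma_*)-\gamma_*R$. The reverse inequality follows from $f_\chi\geq F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

Part (c) follows from (a), from (b) applied to $T_n^\star(e^{-nR})$, and from Lemma~\ref{lem:tE}. Here we use that a monotone function has at most countably many discontinuities, and that the right-hand side of~\eqref{eq:twothirds} is continuous in $R$. We now prove (a) and (b).

\subsubsection{Proof of achievability}
\begin{proof}
Write $g\coloneqq g_n$, $W\coloneqq W_{AB}$, and $\mu\coloneqq e^{-nR}$. We first claim that for all $\chi\in\cP$ and $\gamma>0$,
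\begin{equation}\label{eq:moment}
\tr[\rho^{\otimes n}(\chi^{\otimes n})^\gamma W^{-\gamma}]\leq e^{-nf_\chi(\gamma)}.
\end{equation}
If $\tr[\rho\chi]=0$, both sides vanish. Otherwise, $\chi^{\gamma/2}\rho\chi^{\gamma/2}=(Q\xi)^{1+\gamma}$. Since $W$ commutes with all tensor powers, the left-hand side equals $Q^{n(1+\gamma)}\tr[\xi^{\otimes n}(\xi^{\otimes n}W^{-1})^\gamma]$. The claim follows because $\xi^{\otimes n}\leq W$ by~\eqref{eq:W}.

Next, consider a projection $P_\lambda$ on $A^{\otimes n}$. The postselection bound for the state $P_\lambda/\tr[P_\lambda]$ gives a state $\sigma_\lambda$ with $\tr[P_\lambda\sigma_\lambda^{\otimes n}]\geq1/g$. As $\tr[P_\lambda]\leq gk_\lambda$, the permutation invariant projection $P_\lambda\{\sigma_\lambda^{\otimes n}\geq1/(g^2k_\lambda)\}$ is non-zero. By Schur's lemma, its average under conjugation by $U_A^{\otimes n}$ is at least $P_\lambda/v_\lambda$. The same argument gives a state $\tau_\nu$ for each $P_\nu$ on $B^{\otimes n}$. With $\chi_{\lambda\nu}\coloneqq\sigma_\lambda\otimes\tau_\nu$, we obtain
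\begin{equation}\label{eq:cover}
P_\lambda\otimes P_\nu\leq v_\lambda v_\nu\int_\cU\Big\{(\chi_{\lambda\nu}^U)^{\otimes n}\geq\frac{1}{g^4k_\lambda k_\nu}\Big\}\,\dd U .
\end{equation}
Both sides of~\eqref{eq:cover} commute with $W$. Therefore
\begin{align}
1-T_n^\star(\mu)\leq\Big\{L_n<\frac g\mu\Big\}&=\sum_{\lambda,\nu}(P_\lambda\otimes P_\nu)\Big\{W<\frac{g}{\mu k_\lambda k_\nu}\Big\}\\
&\leq\sum_{\lambda,\nu}v_\lambda v_\nu\int_\cU\Big\{(\chi_{\lambda\nu}^U)^{\otimes n}\geq\frac{1}{g^4k_\lambda k_\nu}\Big\}\Big\{W<\frac{g}{\mu k_\lambda k_\nu}\Big\}\,\dd U .\label{eq:reject}
\end{align}
Fix $\lambda,\nu,U$ and put $\chi\coloneqq\chi^U_{\lambda\nu}\in\cP$. For every $\gamma>0$, the integrand in~\eqref{eq:reject} is at most $(g^5/\mu)^\gamma(\chi^{\otimes n})^\gamma W^{-\gamma}$. We take the trace against $\rho^{\otimes n}$, use~\eqref{eq:moment}, and optimize over $\gamma$. This gives the bound $\exp(-ne_\chi(R+\frac5n\log g))$. Since $e_\chi\geq\tE(\rho,\cdot)$ and $\sum_{\lambda,\nu}v_\lambda v_\nu\leq g^2$, \eqref{eq:ach} follows.
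\end{proof}

\subsubsection{Proof of optimality}
\begin{proof}
For positive semidefinite $X$ on $AB$, define
\begin{equation}
M_n(X)\coloneqq\frac1n\int_\cU\log\tr[(UXU^\dagger)^{\otimes n}(1-T_n)]\,\dd U\in[-\infty,\log\tr X].
\end{equation}
This function is invariant under local unitaries. Let $z\mapsto Y(z)$ be an entire operator-valued function. For $X=Y(z)Y(z)^\dagger$, the trace above equals $\|(1-T_n)^{1/2}(UY(z))^{\otimes n}\|_2^2$, a finite sum of squared moduli of entire functions. Its logarithm is subharmonic in $z$ or identically $-\infty$, and it is locally bounded above uniformly in $U$. Hence $z\mapsto M_n(Y(z)Y(z)^\dagger)$ is subharmonic or identically $-\infty$~\cite[Chapter~2]{Ran95}.

We will show that for all $\chi=\sigma_A\otimes\tau_B$ with $\tr[\rho\chi]>0$ and all $\gamma>0$,
\begin{equation}\label{eq:key}
f_\chi'(\gamma)<R\quad\Longrightarrow\quad\limsup_{n\to\infty}\big(-M_n(\rho)\big)\leq f_\chi(\gamma)-\gamma f_\chi'(\gamma).
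\end{equation}
We use the operators in~\eqref{eq:objects}.

\emph{Step 1: Restriction to the support of $\chi$.} Take
\begin{equation}
Y(z)\coloneqq\big[(\sigma_A^0+z(1-\sigma_A^0))\otimes(\tau_B^0+z(1-\tau_B^0))\big]\rho^{1/2}.
\end{equation}
The operator in square brackets is a local unitary for $|z|=1$, and it equals $\chi^0$ at $z=0$. The sub-mean value inequality gives $M_n(\varrho)\leq M_n(\rho)$.

\emph{Step 2: A convex interpolation.} Now take $Y(z)\coloneqq\chi^{\gamma z/2}\varrho^{1/2}Z^{(s-1)z/2}$, and let
\begin{equation}
\varphi_n(z)\coloneqq M_n(Y(z)Y(z)^\dagger),\qquad N(z)\coloneqq\log\|Y(z)\|_2^2\geq\varphi_n(z).
\end{equation}
Replacing $z$ by $z+it$ with $t\in\mathbb{R}$ conjugates $Y(z)Y(z)^\dagger$ by $\chi^{i\gamma t/2}$. On the support of $\chi$, this operator agrees with a local unitary. So $\varphi_n$ depends only on $\operatorname{Re}z$. Moreover, $Y(0)Y(0)^\dagger=\varrho$ and $Y(1)Y(1)^\dagger=Q\xi$ by~\eqref{eq:svd}.

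For every $U\in\cU$, we have $\tr[(\chi^U)^{\otimes n}T_n]\leq e^{-nR}$. We also have $D(\xi\|\chi)=f_\chi'(\gamma)<R$. By~\ref{K3}, it follows that $\tr[(\xi^U)^{\otimes n}T_n]\leq\frac12$ for all $U$ once $n$ is large. For such $n$,
\begin{equation}\label{eq:touch}
\varphi_n(1)\geq N(1)-\tfrac1n\log2.
\end{equation}
In particular, $\varphi_n$ is subharmonic and not identically $-\infty$. As it depends only on $\operatorname{Re}z$, it is finite and convex on $\mathbb{R}$. Thus $\delta\varphi_n(0)\geq(1+\delta)\varphi_n(1)-\varphi_n(1+\delta)$ for $\delta>0$. We insert~\eqref{eq:touch} and $\varphi_n(1+\delta)\leq N(1+\delta)$, and let $n\to\infty$ and then $\delta\to0$. Together with Step~1, this yields
\begin{equation}
\liminf_{n\to\infty}M_n(\rho)\geq\liminf_{n\to\infty}\varphi_n(0)\geq N(1)-N'(1),
\end{equation}
where $N'$ is the derivative along the real axis. Since $Y(1)^\dagger Y(1)=Z^s$, \eqref{eq:svd} gives $N(1)=\log Q$ and
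\begin{equation}
N'(1)=\gamma\tr[\xi\log\chi]+\frac{s-1}{Q}\tr[Z^s\log Z]=-\gamma D(\xi\|\chi)-\gamma\log Q.
\end{equation}
Hence $N'(1)-N(1)=f_\chi(\gamma)-\gamma f_\chi'(\gamma)$, which proves~\eqref{eq:key}.

\emph{Step 3: Choice of $\chi$ and $\gamma$.} Let $0<R'<R$, and let $\chi$ attain $\tE(\rho,R')$. Since $e_\chi(R')$ is finite, $\tr[\rho\chi]>0$ and $f_\chi'(\gamma)<R$ for some $\gamma$.

Suppose first that $f_\chi'(\gamma)\in[R',R)$ for some $\gamma$. Then the bound in~\eqref{eq:key} is at most $f_\chi(\gamma)-\gamma R'\leq e_\chi(R')$. Otherwise, $0\leq f_\chi'<R'$ everywhere, by continuity. Then~\eqref{eq:key} applies to all $\gamma$ and gives the bound $f_\chi(\gamma)\leq e_\chi(R')+\gamma R'$, in which we let $\gamma\to0$. In both cases, $\limsup_n(-M_n(\rho))\leq\tE(\rho,R')$. Letting $R'\to R^-$ proves~\eqref{eq:conv}.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:noimprove} and~\ref{cor:cutoff}}\label{app:cors}

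\begin{proof}[Proof of Corollary~\ref{cor:noimprove}]
Let $\rho\geq\ell1$ with $\ell>0$. Feeding maximally mixed states into the reference systems turns $T$ into a detector $T'$ of rate $R$ without reference copies. We have $\alpha_n(T|\rho^U)\geq(d\ell)^{m_n}\alpha_n(T'|\rho^U)$, so $E_T(\rho^U)\leq E_{T'}(\rho^U)$. The first assertion now follows from Fatou's lemma and Theorem~\ref{thm:universal}. The second follows from the first because $U\mapsto E_T(\rho^U)$ is continuous by Lemma~\ref{lem:lip}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cutoff}]
Let $\gamma\coloneqq-\beta$, and let $e(R)$ denote the limit inferior in the statement. The claim is that $\inf_{R>0}(e(R)+\gamma R)=F(\gamma)$. By~\eqref{eq:ach} and right-continuity, $e(R)\geq\tE(\rho,R)\geq F(\gamma)-\gamma R$. Conversely, let $f_\chi(\gamma)=F(\gamma)$. By~\eqref{eq:key}, $e(R)\leq F(\gamma)-\gamma f_\chi'(\gamma)$ for all $R>f_\chi'(\gamma)$. It remains to let $R$ decrease to $f_\chi'(\gamma)\geq0$.
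\end{proof}

\section{Proofs for Section~\ref{ssec:petz}}

\subsection{Lemmas for Theorems~\ref{thm:null} and~\ref{thm:reference}}\label{app:lemmas2}

\begin{lem}[Generic states]\label{lem:generic}
Almost every state is generic. If $\rho$ is generic and $s\in(\frac12,1)$, then every minimizer of $D_s(\rho\|\cdot)$ on $\cP$ is positive definite and does not commute with $\rho$.
\end{lem}
\begin{proof}
Condition~\ref{G1} says that $K\mapsto[K,\rho]$ is injective on the traceless self-adjoint operators $K=K_A\otimes1+1\otimes K_B$. This is the non-vanishing of a Gram determinant, which is a polynomial in $\rho$. So it suffices to verify~\ref{G1} for one self-adjoint operator of unit trace. Take
\begin{equation}
\tfrac1d1+M_A\otimes M_B+N_A\otimes1+1\otimes N_B .
\end{equation}
Here $M_A,M_B$ are traceless real symmetric matrices without zero entries, and $N_A,N_B$ are traceless real diagonal matrices with distinct diagonal entries. If $K$ commutes with this operator, the partial traces give $[K_A,N_A]=0$ and $[K_B,N_B]=0$. So $K$ is diagonal. It commutes with a matrix all of whose off-diagonal entries are non-zero, and is therefore a multiple of $1$.

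A state $\rho>0$ that violates~\ref{G2} has the form $\xi^{1/s}/\tr[\xi^{1/s}]$, where $\xi>0$ is a state with $\xi_A=1/d_A$. The pairs $(s,\xi)$ form a manifold of dimension $d^2-d_A^2+1<d^2-1$. Its image under this smooth map has measure zero.

Let $\rho$ be generic, and let $\chi=\sigma_A\otimes\tau_B$ be a minimizer. Then $\sigma_A$ maximizes $\tr[M\sigma_A^{1-s}]$, where $M\coloneqq\tr_B[\rho^s(1\otimes\tau_B^{1-s})]>0$. By the equality case of H\"older's inequality, $\sigma_A\propto M^{1/s}>0$. Likewise $\tau_B>0$. If $\chi$ commuted with $\rho$, then~\ref{G1} applied to $\log\chi$ would give $\chi=1/d$. Then $\tr_B[\rho^s]\propto M\propto1$, contrary to~\ref{G2}.
\end{proof}

For the next two lemmas, fix states $\rho,\chi>0$ with $[\rho,\chi]\neq0$, and fix $R>0$ with $H\coloneqq\mathsf{H}_R(\rho\|\chi)>0$. Let
\begin{equation}
\rho_u\coloneqq\chi^{iu}\rho\chi^{-iu},\qquad X\coloneqq\frac{\dd\rho_u}{\dd u}\Big|_{u=0}=i[\log\chi,\rho].
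\end{equation}
Let $\ell$ be the smallest eigenvalue of $\rho$, and choose $\eps_0>0$ with $\rho\pm\eps_0X>0$. For $c\in\mathbb{N}$ and $0<\eps\leq\eps_0/4$, define
\begin{align}
\rho_\pm&\coloneqq\rho\pm\eps X,&\eta_\pm&\coloneqq\tfrac12\big(\rho_+^{\otimes2c}\pm\rho_-^{\otimes2c}\big),\\
\xi&\coloneqq\tfrac12\big(\rho_+^{\otimes(2+2c)}+\rho_-^{\otimes(2+2c)}\big),&\zeta&\coloneqq\chi^{\otimes2}\otimes\eta_+ .
\end{align}
For $c=0$ this means $\eta_+=1$ and $\eta_-=0$. The states $\xi,\zeta>0$ describe a block of two tested copies and $2c$ reference copies. The next lemma shows that the common random sign in $\xi$ makes this block harder to distinguish. The constants $C_j$ below depend only on $\rho$ and $\chi$.

\begin{lem}[Correlated perturbation of a block]\label{lem:block}
There is $\kappa>0$, depending only on $\rho,\chi,R$, such that $\mathsf{H}_{2R}(\xi\|\zeta)\leq2H-2\kappa\eps^2$ whenever $(1+c)\eps^2\leq\kappa$.
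\end{lem}
\begin{proof}
We take $\kappa\leq\eps_0^2/16$. Let $\theta\coloneqq\eps/\eps_0$, $s\in(0,1)$, and $q_s\coloneqq\tr[\rho^s\chi^{1-s}]\leq1$. Write $\xi=S+\Delta$ with
\begin{equation}
S\coloneqq\rho^{\otimes2}\otimes\eta_+,\qquad\Delta\coloneqq\eps(X\otimes\rho+\rho\otimes X)\otimes\eta_-+\eps^2X^{\otimes2}\otimes\eta_+ .
\end{equation}
Since $\rho_\pm\geq(1-\theta)\rho$, we have
\begin{equation}\label{eq:xiS}
\xi\geq(1-\theta)^2S\geq S/2.
\end{equation}

\emph{Step 1: Expansion of $\xi^s$.} Consider the positive linear map
\begin{equation}\label{eq:frechet}
\mathcal{D}(Y)\coloneqq\frac{\sin\pi s}{\pi}\int_0^\infty x^s(S+x)^{-1}Y(S+x)^{-1}\dd x=\int_{\mathbb{R}}w_s(t)\,S^{\frac{s-1}{2}+it}\,Y\,S^{\frac{s-1}{2}-it}\dd t,
\end{equation}
where $w_s(t)\coloneqq\sin(\pi s)/(\cosh2\pi t+\cos\pi s)>0$. The two expressions agree because each multiplies the matrix element between eigenvalues $a,b$ of $S$ by the divided difference $(a^s-b^s)/(a-b)$. For the second expression, this is the Fourier integral $\int w_s(t)e^{ity}\dd t=\sinh(sy/2)/\sinh(y/2)$. In particular, $\tr[S^{1-s}\mathcal{D}(Y)]=s\tr[Y]$.

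With $G\coloneqq(S+x)^{-1}$, the resolvent identity and~\eqref{eq:xiS} give
\begin{equation}
(\xi+x)^{-1}=G-G\Delta G+G\Delta(\xi+x)^{-1}\Delta G\leq G-G\Delta G+2G\Delta S^{-1}\Delta G.
\end{equation}
We insert this into $\xi^s=\frac{\sin\pi s}{\pi}\int_0^\infty x^s(x^{-1}-(\xi+x)^{-1})\dd x$ and obtain $\xi^s\geq S^s+\mathcal{D}(\Delta)-2\mathcal{D}(\Delta S^{-1}\Delta)$. As $\zeta^{1-s}\leq\ell^{-2}S^{1-s}$, it follows that
\begin{equation}\label{eq:expansion}
\tr[\xi^s\zeta^{1-s}]\geq q_s^2+\tr[\zeta^{1-s}\mathcal{D}(\Delta)]-2\ell^{-2}\tr[\Delta S^{-1}\Delta].
\end{equation}

\emph{Step 2: The linear term.} We use the second form of~\eqref{eq:frechet}, whose integrand factorizes over the tensor factors. The reference systems contribute $\tr[\eta_-]=0$ for the first summand of $\Delta$ and $\tr[\eta_+]=1$ for the second. Hence
\begin{equation}\label{eq:J}
\tr[\zeta^{1-s}\mathcal{D}(\Delta)]=\eps^2J(s),\qquad J(s)\coloneqq\int_{\mathbb{R}}w_s(t)h_s(t)^2\dd t,
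\end{equation}
where $h_s(t)\coloneqq\tr[\rho^{\frac{s-1}{2}+it}X\rho^{\frac{s-1}{2}-it}\chi^{1-s}]$ is real. By dominated convergence, $J$ is continuous on $(0,1)$.

We claim that $J(s)>0$. Let $k(z)\coloneqq\tr[\rho^z(\log\chi)\rho^{s-z}\chi^{1-s}]$. Then $h_s(t)=i(k(z)-k(z+1))$ at $z=\frac{s-1}{2}+it$. If $h_s$ vanished identically, the entire function $k$ would have period $1$. Since $k$ is a finite linear combination of functions $e^{yz}$ with real $y$, it would be constant. However, if $\chi=\sum_a\chi_a\Pi_a$ is the spectral decomposition, then
\begin{equation}
k(0)-k(s/2)=\frac12\sum_{a,b}\|\Pi_a\rho^{s/2}\Pi_b\|_2^2\,(\log\chi_a-\log\chi_b)(\chi_a^{1-s}-\chi_b^{1-s}).
\end{equation}
This is strictly positive because $[\rho,\chi]\neq0$, which proves the claim.

\emph{Step 3: The remainder.} We have $\rho_\pm=\frac{1\pm\theta}{2}(\rho+\eps_0X)+\frac{1\mp\theta}{2}(\rho-\eps_0X)$. So $\rho_\pm^{\otimes2c}=\sum_yp_\pm(y)\varsigma_y$, where $p_\pm$ are product Bernoulli distributions on $\{0,1\}^{2c}$ and the states $\varsigma_y>0$ are the same for both signs. The function $(Y,Y')\mapsto\tr[YY'^{-1}Y]$, for self-adjoint $Y$ and $Y'>0$, is jointly convex~\cite{And79} and homogeneous of degree one. It is therefore subadditive, and
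\begin{equation}
\tr[\eta_-\eta_+^{-1}\eta_-]\leq\sum_y\frac{(p_+(y)-p_-(y))^2}{2(p_+(y)+p_-(y))}\leq\sum_y\Big(\sqrt{p_+(y)}-\sqrt{p_-(y)}\Big)^2=2-2(1-\theta^2)^c\leq2c\theta^2.
\end{equation}
Since $\tr[\Delta S^{-1}\Delta]=\|S^{-1/2}\Delta\|_2^2$, the triangle inequality gives
\begin{equation}\label{eq:remainder}
\tr[\Delta S^{-1}\Delta]\leq C_1\big(\eps^2\tr[\eta_-\eta_+^{-1}\eta_-]+\eps^4\big)\leq C_2(1+c)\eps^4.
\end{equation}

\emph{Step 4: The supremum over $s$.} Define
\begin{equation}
\phi(s)\coloneqq-\frac1s\log q_s-\frac{1-s}{s}R,\qquad\psi(s)\coloneqq-\frac1s\log\tr[\xi^s\zeta^{1-s}]-\frac{1-s}{s}2R.
\end{equation}
Their suprema are $H$ and $\mathsf{H}_{2R}(\xi\|\zeta)$. We have $\phi(s)\to-\infty$ as $s\to0$ and $\phi(s)\to0$ as $s\to1$. So $\Sigma\coloneqq\{s:\phi(s)\geq H/2\}$ is a compact subset of $(0,1)$, and $J_0\coloneqq\min_\Sigma J>0$.

For $s\notin\Sigma$, \eqref{eq:xiS} and the operator monotonicity of $x^s$ give
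\begin{equation}\label{eq:outside}
\psi(s)\leq2\phi(s)-2\log(1-\theta)\leq H-2\log(1-\theta).
\end{equation}
For $s\in\Sigma$ and $\kappa\leq\ell^2J_0/(4C_2)$, equations~\eqref{eq:expansion}, \eqref{eq:J}, and~\eqref{eq:remainder} give $\tr[\xi^s\zeta^{1-s}]\geq q_s^2(1+J_0\eps^2/2)$. Hence
\begin{equation}\label{eq:inside}
\psi(s)\leq2H-\log(1+J_0\eps^2/2).
\end{equation}
Recall that $\eps^2\leq\kappa$. If $\kappa$ is small enough in terms of $H$, $J_0$, and $\eps_0$, the right-hand sides of~\eqref{eq:outside} and~\eqref{eq:inside} are both at most $2H-2\kappa\eps^2$.
\end{proof}

\begin{lem}[Local converse]\label{lem:core}
There is $\kappa>0$, depending only on $\rho,\chi,R$, with the following property. Let $c\in\mathbb{N}$ and $\eps>0$ satisfy $(1+c)\eps^2\leq\kappa$. Let $T$ be a sequence of tests with $m_n=cn$ that satisfies~\eqref{eq:detector} for the state $\chi$. Then there is $u\in[-\eps,\eps]$ such that
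\begin{equation}\label{eq:core}
E_T(\rho_u)\leq H-\kappa\eps^2-\frac{u^2}{8\eps^2}.
\end{equation}
\end{lem}
\begin{proof}
By Taylor's theorem and $\rho_u\geq\ell1$, we have $\rho+uX\leq e^{C_3u^2}\rho_u$ for all real $u$. We decrease the constant $\kappa$ of Lemma~\ref{lem:block} so that $C_3\kappa\leq\frac18$. For $|u|\leq\eps$ this gives
\begin{equation}\label{eq:curvature}
\alpha_n(T|\rho+uX)\leq e^{nu^2/(8\eps^2)}\alpha_n(T|\rho_u).
\end{equation}
We may average $T_n$ over the permutations of the tested copies and, separately, over those of the reference copies. This affects neither~\eqref{eq:detector} nor $\alpha_n(T|\cdot)$.

Let $n=2k$, and group the systems into $k$ blocks of two tested copies and $2c$ reference copies each. In $\xi^{\otimes k}$, every block carries an independent uniform sign. Let $p$ be the fraction of plus signs, and put $u\coloneqq(2p-1)\eps$, so that $p\rho_++(1-p)\rho_-=\rho+uX$. By Hoeffding's inequality, a given value of $p$ has probability at most $e^{-k(2p-1)^2/2}=e^{-nu^2/(4\eps^2)}$.

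If $pN$ is an integer, it is the most likely value of the binomial distribution with parameters $N$ and $p$. Hence the symmetrization of $\rho_+^{\otimes pN}\otimes\rho_-^{\otimes(1-p)N}$ is at most $(N+1)(\rho+uX)^{\otimes N}$. We apply this with $N=n$ and $N=cn$. Together with~\eqref{eq:detector} and~\eqref{eq:curvature}, it yields
\begin{align}
\tr[\zeta^{\otimes k}T_n]&\leq(cn+1)e^{-nR},\label{eq:blockII}\\
\tr[\xi^{\otimes k}(1-T_n)]&\leq(k+1)(n+1)(cn+1)\max_{|u|\leq\eps}e^{-nu^2/(8\eps^2)}\alpha_n(T|\rho_u).\label{eq:blockI}
\end{align}
By~\eqref{eq:blockII}, we can apply~\ref{K2} with any $r\in(0,2R)$. Letting $r\to2R$ and using Lemma~\ref{lem:block}, we get
\begin{equation}\label{eq:blockconv}
\limsup_{k\to\infty}-\frac{1}{2k}\log\tr[\xi^{\otimes k}(1-T_{2k})]\leq\frac12\mathsf{H}_{2R}(\xi\|\zeta)\leq H-\kappa\eps^2.
\end{equation}
Let $u$ be a limit point of the maximizers in~\eqref{eq:blockI}. By Lemma~\ref{lem:lip}, the functions $v\mapsto-\frac1n\log\alpha_n(T|\rho_v)$ are equicontinuous. So the left-hand side of~\eqref{eq:blockconv} is at least $E_T(\rho_u)+u^2/(8\eps^2)$.
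\end{proof}

\subsection{Proof of Theorem~\ref{thm:null}}\label{app:null}
\begin{proof}
By adding reference copies that are ignored, we may assume that $m_n=cn$ with $c\in\mathbb{N}$. By Lemma~\ref{lem:lip} and Rademacher's theorem, $E_T$ is differentiable at almost every state. In view of Lemma~\ref{lem:generic}, it suffices to consider a generic $\rho$ with $R_{1/2}<R<\MI$ at which $E_T$ is differentiable.

Let $\chi\coloneqq\hat\chi$ be as in~\ref{K1}. By Lemma~\ref{lem:generic}, $\chi>0$ and $[\rho,\chi]\neq0$. So Lemma~\ref{lem:core} applies with $H=E(\rho,R)$. Since $\chi^{iu}\in\cU$, and since $E(\cdot,R)$ and $R_{1/2}$ are invariant under $\cU$, we have $E_T(\rho_u)\leq H$ for all $u$.

Suppose that $E_T(\rho)=H$. Then $u\mapsto E_T(\rho_u)$ is maximal and differentiable at $0$, so $H-E_T(\rho_u)=o(|u|)$. On the other hand, for every small $\eps>0$, Lemma~\ref{lem:core} gives $u\in[-\eps,\eps]$ with
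\begin{equation}
H-E_T(\rho_u)\geq\kappa\eps^2+\frac{u^2}{8\eps^2}\geq\sqrt{\kappa/2}\,|u|.
\end{equation}
The first inequality forces $u\neq0$. Letting $\eps\to0$ gives a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reference}}\label{app:reference}

\subsubsection{Proof of achievability}
\begin{proof}
Measure each of the $m\coloneqq m_n$ reference copies with a fixed informationally complete measurement with finitely many outcomes. Let $\hat\rho$ be the state that is closest, in Hilbert--Schmidt norm, to the linear inversion of the observed frequencies. By Hoeffding's inequality, there is $b=b(d)$ such that $\delta\coloneqq\|\hat\rho-\rho\|_\infty$ satisfies
\begin{equation}\label{eq:tomo}
\Pr[\delta\geq x]\leq be^{-mx^2/b}\quad\forall x\geq0,\qquad\text{and hence}\qquad\mathbb{E}[e^{m\delta^2/(2b)}]\leq1+b.
\end{equation}
Then apply a test that attains $\hat\alpha_{n,\hat\rho}(e^{-nR})$ to the other $n$ copies. This defines $T^{(m)}$. It satisfies~\eqref{eq:detector} because the type-II constraint holds for every value of $\hat\rho$.

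Let $\ell>0$ be the smallest eigenvalue of $\rho$. If $\delta\leq\ell/2$, then $\rho\leq e^{2\delta/\ell}\hat\rho$ and $\hat\rho\leq e^{2\delta/\ell}\rho$. Given such an estimate, the type-I error is at most
\begin{equation}
e^{2n\delta/\ell}\hat\alpha_{n,\hat\rho}(e^{-nR})\leq e^{4n\delta/\ell}\hat\alpha_{n,\rho}(e^{-nR}).
\end{equation}
Since $4n\delta/\ell\leq m\delta^2/(2b)+8bn^2/(\ell^2m)$, we obtain from~\eqref{eq:tomo}
\begin{equation}
\alpha_n(T^{(m)}|\rho)\leq(1+b)e^{8bn^2/(\ell^2m)}\hat\alpha_{n,\rho}(e^{-nR})+be^{-m\ell^2/(4b)}.
\end{equation}
Let $E\coloneqq E(\rho,R)$. If $m_n/n\to\infty$, then~\ref{K1} gives $E_{T^{(m)}}(\rho)\geq E$. The reverse inequality was noted in Section~\ref{ssec:testing}. If $m_n=cn$, then
\begin{equation}
E_{T^{(m)}}(\rho)\geq\min\Big\{E-\frac{8b}{\ell^2c},\frac{c\ell^2}{4b}\Big\}\geq E-\frac{b\max\{8,E^2\}}{\ell^2c},
\end{equation}
where we used $x\geq E-E^2/(4x)$ for $x>0$. Both $\ell$ and $E$ are invariant under $\cU$, so (a) follows.
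\end{proof}

\subsubsection{Proof of optimality}
\begin{proof}
As in Appendix~\ref{app:null}, Lemma~\ref{lem:core} applies to $\chi\coloneqq\hat\chi$ with $H=E(\rho,R)$. The choice $\eps^2=\kappa/(1+c)$ gives a local unitary $U=\chi^{iu}$ with $E_T(\rho^U)\leq E(\rho,R)-\kappa^2/(1+c)$. This is the bound in (b) with $C'=\kappa^2$. For $c=0$ and the detector $(T_n^\star(e^{-nR}))_n$, the left-hand side equals $\tE(\rho,R)$ by Theorem~\ref{thm:universal}. Hence $\tE(\rho,R)<E(\rho,R)$.
\end{proof}

\section{Proofs for Section~\ref{ssec:other}}

\subsection{Proof of Theorem~\ref{thm:other}}\label{app:other}
\begin{proof}
The bound $\hat\alpha_{n,\rho}\leq\alpha^\star_{n,\rho}$ holds because $T_n^\star(\mu)$ obeys~\eqref{eq:symconstraint}. Write $g\coloneqq g_n$ and $\Omega\coloneqq W_A\otimes W_B$. Let $T$ attain $\hat\alpha_{n,\rho}(\mu')$. After averaging over permutations, we may assume that $T$ is permutation invariant. Applying~\eqref{eq:symconstraint} to the normalizations of $W_A$ and $W_B$ gives $\tr[\Omega T]\leq g^2\mu'$. By~\eqref{eq:W}, $\Omega^{1/2}T\Omega^{1/2}\leq g^2\mu'W_{AB}$, that is, $T\leq\eps\mu L_n/g$.

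Let $\Pi\coloneqq\{L_n\geq g/\mu\}\leq T_n^\star(\mu)$ and $\Pi^\perp\coloneqq1-\Pi$. Then
\begin{equation}\label{eq:small}
\Pi^\perp T\Pi^\perp\leq\eps\,\Pi^\perp T_n^\star(\mu)\leq\eps1.
\end{equation}
For $\eps=g^3$ we have $\mu'=\mu$, and $T\leq2\Pi T\Pi+2\Pi^\perp T\Pi^\perp\leq2g^3T_n^\star(\mu)$. This proves~\eqref{eq:cmp1}. For general $\eps$, let $\Psi\coloneqq(\rho^{1/2})^{\otimes n}$. By~\eqref{eq:small}, $\|T^{1/2}\Pi^\perp\|_\infty\leq\eps^{1/2}$. Hence
\begin{align}
\alpha^\star_{n,\rho}(\mu)^{1/2}&\leq\|\Pi^\perp\Psi\|_2\leq\|(1-T)\Psi\|_2+\|\Pi^\perp T\Psi\|_2\leq\hat\alpha_{n,\rho}(\mu')^{1/2}+\eps^{1/2},\\
\big(1-\hat\alpha_{n,\rho}(\mu')\big)^{1/2}&=\|T^{1/2}\Psi\|_2\leq\|\Pi\Psi\|_2+\|T^{1/2}\Pi^\perp\Psi\|_2\leq\big(1-\alpha^\star_{n,\rho}(\mu)\big)^{1/2}+\eps^{1/2}.
\end{align}
These are~\eqref{eq:cmp2} and~\eqref{eq:cmp3}.

In each of (a)--(c), one inequality follows from $\hat\alpha_{n,\rho}\leq\alpha^\star_{n,\rho}$. The other inequality in (a) follows from~\eqref{eq:cmp1}. For (b), use~\eqref{eq:cmp2} and~\eqref{eq:cmp3} with $\eps=\exp(-na_n^{3/2})$. Passing from $\mu$ to $\mu'$ changes the rate by $a_n^{3/2}+\frac3n\log g_n=o(a_n)$, and $\eps$ is negligible compared with $e^{-Kna_n^2}$ for every constant $K$. For (c), use~\eqref{eq:cmp2} with $\eps=1/n$. The rate changes by $o(n^{-1/2})$, which does not affect the limit because $\hat\alpha_{n,\rho}$ is monotone and $\Phi$ is continuous.
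\end{proof}

\subsection{Example for Remark~\ref{rem:pure}}\label{app:pure}

Let $\rho=|\psi\rangle\langle\psi|$, and let $\Psi$ be the coefficient matrix of $|\psi\rangle$, so that $\Psi\Psi^\dagger=\rho_A$. In the notation of Appendix~\ref{app:lemma}, $f_\chi(\gamma)=-\log\langle\psi|\chi^\gamma|\psi\rangle$. It follows that $(1-s)\PI{s}=F(1-s)$ for $s\in(0,1)$. For $\gamma<\frac12$ and $a\coloneqq1/(1-2\gamma)$, H\"older's inequality gives
\begin{equation}
\langle\psi|\sigma_A^\gamma\otimes\tau_B^\gamma|\psi\rangle=\tr[\Psi^\dagger\sigma_A^\gamma\Psi(\tau_B^\gamma)^{\mathsf{T}}]\leq\|\rho_A\|_a ,
\end{equation}
with equality for $\sigma_A\propto\rho_A^a$ and $\tau_B\propto\rho_B^a$. Let $p_1\geq p_2\geq\dots$ be the eigenvalues of $\rho_A$, and let $h\coloneqq-\log p_1$. Then
\begin{equation}
F(\gamma)=h-(1-2\gamma)\log\sum\nolimits_j(p_j/p_1)^{1/(1-2\gamma)}\leq h\qquad\forall\gamma\in(0,\tfrac12).
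\end{equation}
By continuity, $F(\frac12)=h$ and $\PI{1/2}=2h$. This is smaller than $\MI$ unless all non-zero $p_j$ are equal.

Now let $1>p_1>p_2$. Then the left derivative of $F$ at $\frac12$ vanishes, which gives $\tR=0$ and $R_{1/2}=h$. By~\eqref{eq:twothirds} and~\eqref{eq:E},
\begin{equation}
\tE(\rho,R)=\sup_{\gamma\in(0,\frac12)}\big(F(\gamma)-\gamma R\big)\leq h,\qquad E(\rho,R)=\sup_{\gamma\in(0,\frac12)}\frac{F(\gamma)-\gamma R}{1-\gamma}.
\end{equation}
Let $R>h$ and $E\coloneqq E(\rho,R)$. The second formula gives $E\leq h<R$ and $\sup_\gamma(F(\gamma)-\gamma R-(1-\gamma)E)=0$. By the first formula, the last equation is~\eqref{eq:shift}. For $R\leq h$, the test $\rho^{\otimes n}$ has zero type-I error, and it accepts any product state with probability at most $p_1^n\leq e^{-nR}$.

\begin{thebibliography}{99}
\bibitem{TH18} M.~Tomamichel and M.~Hayashi. Operational interpretation of R\'enyi information measures via composite hypothesis testing against product and Markov distributions. \emph{IEEE Trans. Inf. Theory} 64:1064--1082, 2018.
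\bibitem{Hoe65} W.~Hoeffding. Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36:369--401, 1965.
\bibitem{LP18} A.~Lapidoth and C.~Pfister. Testing against independence and a R\'enyi information measure. \emph{IEEE Information Theory Workshop}, 2018.
\bibitem{Bur} L.~Burri. Doubly minimized Petz and sandwiched R\'enyi mutual information: Operational interpretation from binary quantum state discrimination. arXiv preprint, first version June 2024.
\bibitem{KW01} M.~Keyl and R.~F. Werner. Estimating the spectrum of a density operator. \emph{Phys. Rev. A} 64:052311, 2001.
\bibitem{CM06} M.~Christandl and G.~Mitchison. The spectra of quantum states and the Kronecker coefficients of the symmetric group. \emph{Commun. Math. Phys.} 261:789--797, 2006.
\bibitem{Hay02} M.~Hayashi. Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing. \emph{J. Phys. A} 35:10759--10773, 2002.
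\bibitem{Hay09} M.~Hayashi. Universal coding for classical-quantum channel. \emph{Commun. Math. Phys.} 289:1087--1098, 2009.
\bibitem{WMT26} K.~Watanabe, T.~Matsuura, and R.~Takagi. All you need is the universal correlation detector: A unified approach to universalize communication protocols over quantum channels. arXiv:2609.29954, 2026.
\bibitem{HF26} M.~Hayashi and K.~Fang. Operational interpretation of the reverse sandwiched R\'enyi divergences in composite quantum hypothesis testing. arXiv:2605.02203, 2026.
\bibitem{HMH09} F.~Hiai, M.~Mosonyi, and M.~Hayashi. Quantum hypothesis testing with group symmetry. arXiv:0904.0704, 2009.
\bibitem{LCRTK24} P.~Lipka-Bartosik, C.~T. Chubb, J.~M. Renes, M.~Tomamichel, and K.~Korzekwa. Quantum dichotomies and coherent thermodynamics beyond first-order asymptotics. \emph{PRX Quantum} 5:020335, 2024.
\bibitem{FVK26} C.~Ferrezuelo-Oteo, G.~Vazquez-Vilar, and T.~Koch. On universal quantum hypothesis testing. arXiv:2611.39836, 2026.
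\bibitem{MSW22} M.~Mosonyi, Z.~Szil\'agyi, and M.~Weiner. On the error exponents of binary state discrimination with composite hypotheses. \emph{IEEE Trans. Inf. Theory} 68:1032--1067, 2022.
\bibitem{Gut89} M.~Gutman. Asymptotically optimal classification for multiple tests with empirically observed statistics. \emph{IEEE Tr. Inf. Theory} 35:401--408, 1989.
\bibitem{BRT25} S.~Beigi, R.~Rubboli, and M.~Tomamichel. Additivity of quantum relative entropies as a single-copy criterion. arXiv:2507.05696, 2025.
\bibitem{LY24} K.~Li and Y.~Yao. Operational interpretation of the sandwiched R\'enyi divergence of order 1/2 to 1 as strong converse exponents. \emph{Commun. Math. Phys.} 405:22, 2024.
\bibitem{BurProp} L.~Burri. Doubly minimized Petz and sandwiched R\'enyi mutual information: Properties. arXiv:2406.01699.
\bibitem{CKR09} M.~Christandl, R.~K\"onig, and R.~Renner. Postselection technique for quantum channels with applications to quantum cryptography. \emph{Phys. Rev. Lett.} 102:020504, 2009.
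\bibitem{HT16} M.~Hayashi and M.~Tomamichel. Correlation detection and an operational interpretation of the R\'enyi mutual information. \emph{J. Math. Phys.} 57:102201, 2016.
\bibitem{Nag06} H.~Nagaoka. The converse part of the theorem for quantum Hoeffding bound. arXiv:quant-ph/0611289, 2006.
\bibitem{ANSV08} K.~M.~R. Audenaert, M.~Nussbaum, A.~Szko{\l}a, and F.~Verstraete. Asymptotic error rates in quantum hypothesis testing. \emph{Commun. Math. Phys.} 279:251--283, 2008.
\bibitem{ON00} T.~Ogawa and H.~Nagaoka. Strong converse and Stein's lemma in quantum hypothesis testing. \emph{IEEE Trans. Inf. Theory} 46:2428--2433, 2000.
\bibitem{Csi95} I.~Csisz\'ar. Generalized cutoff rates and R\'enyi's information measures. \emph{IEEE Trans. Inf. Theory} 41:26--34, 1995.
\bibitem{Lie73} E.~H. Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.} 11:267--288, 1973.
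\bibitem{And79} T.~Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. \emph{Linear Algebra Appl.} 26:203--241, 1979.
\bibitem{Sio58} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.} 8:171--176, 1958.
\bibitem{Ran95} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\end{thebibliography}

\end{document}
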